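# How Much Independence Do Approximate Operator Splitting Algorithms Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounds of Hamadouche, Wallace and Mota for approximate proximal-gradient descent (AxPGD), its accelerated version (AxAPGD) and approximate ADMM involve two error sequences. Each is assumed to have zero mean given its own past (CMI) and to be uncorrelated with the iterates (DMI). We determine the cost of weakening these hypotheses, for convex problems and errors of bounded mean square.

Under CMI alone, with the two sequences coupled arbitrarily, the error term in the expected average gap stays bounded over $k$ iterations. This holds for AxPGD, and for standard ADMM evaluated at the exact subproblem solutions. For AxAPGD with a fixed stepsize below $1/L$, the worst-case error term instead rises from order $k$ to order $k^{3/2}$.

For merely uncorrelated errors, the worst-case orders are $\log^2k$ for averaged AxPGD, $\log^3k$ for its last iterate, $k^{3/2}$ for AxAPGD and $k^{1/2}$ for averaged ADMM. For every fixed $q$, bounded $q$-wise independent errors attain these four orders with probability one. The examples depend on $k$ and have growing dimension.

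**Key words.** Convex optimization, proximal gradient descent, ADMM, approximate algorithms, limited independence, lower bounds

**AMS subject classifications.** 49M37, 65K05, 90C25

## 1. INTRODUCTION

Consider the convex problem

$$\min_{x\in\mathbb R^n}\ f(x)=g(x)+h(x),\tag{1.1}$$

where $\nabla g$ is $L$-Lipschitz, and the constrained problem

$$\min_{x,z}\ g(x)+h(z)\quad\text{subject to}\quad Ax+Bz=c,\tag{1.2}$$

where both functions may be nonsmooth. An approximate splitting algorithm has two sources of error. Proximal-gradient methods for (1.1) perturb a gradient and a proximal point. ADMM for (1.2) perturbs the solutions of two subproblems.

Hamadouche, Wallace and Mota [1] bound the effect of these errors through their range and variance. They make two hypotheses on dependence:

- *Conditional mean independence* (CMI): each source has zero mean given its own past.
- *Data mean independence* (DMI): the inner product of an error with the iterate has zero conditional mean.

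CMI concerns one source in isolation. DMI concerns the whole algorithm, and it removes the terms that are hardest to estimate. Without DMI, the past of one source may determine the entire future of the other, so the iterate can anticipate the next error. We ask whether DMI can be dropped, and whether CMI can be replaced by uncorrelatedness or by independence of a fixed order.

### 1.1. Our approach

Under CMI, we construct a sequence of equivalent norms on random vectors. In these norms both sources behave like martingale differences, and nonexpansive maps remain nonexpansive. For uncorrelated errors, we compare block sums of errors with the distance that the iterates travel.

For the lower bounds, we design one trajectory driven by orthonormal errors. We then place many copies of it in a larger space and interpolate all of them by a single convex function.

### 1.2. Applications

Two arithmetic units may be unbiased when tested separately and still share their randomness. Our results show that separate guarantees suffice for averaged AxPGD, but not for AxAPGD. They also limit what can be certified from the joint laws of any fixed number of errors.

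### 1.3. Contributions

Let $\nu^2$ bound the mean square error per step, as made precise in Section 3.2. The table gives the worst-case coefficient of $\nu^2$ in the expected gap, over all dimensions and up to constants. Constants in the lower bounds may depend on $q$.

| Algorithm | CMI alone | Uncorrelated, or $q$-wise independent |
|---|---|---|
| AxPGD, average gap | $1$ | $\log^2k$ |
| AxPGD, last iterate | not determined | $\log^3k$ |
| AxAPGD, last iterate | $k^{3/2}$ | $k^{3/2}$ |
| ADMM, average gap | $1$ | $k^{1/2}$ |

The AxAPGD upper bound needs a stepsize below $1/L$, and its examples use $1/(2L)$. ADMM is the member of the class in [1] without proximal terms. Its CMI entry is proved at the exact solutions of the subproblems posed by the perturbed run.

### 1.4. Organization

Section 2 reviews earlier bounds. Section 3 states the models and proves the upper bounds. Section 4 constructs the matching examples, and Section 5 concludes.

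## 2. RELATED WORK

For arbitrary errors of size $\nu$, unit stepsize and initial distance $R$, Schmidt, Le Roux and Bach [3] obtain bounds of order

$$\frac{R^2}{k}+k\nu^2\quad\text{(averaged AxPGD)},\qquad \frac{R^2}{k^2}+k^2\nu^2\quad\text{(AxAPGD)}.$$

Recent work on arbitrary errors includes [5, 6].

The high-probability analyses [1, 2] assume CMI, DMI, bounded errors and a bound on the distance to the solution. Their leading error terms have order $1$ for AxPGD and ADMM, and order $k$ for AxAPGD. Our upper bounds are in expectation and use at most the first of these four hypotheses.

Stochastic analyses usually control each error conditionally on the whole past of the algorithm [4], as do the recent last-iterate results [7, 8]. Koloskova et al. [9] allow linear combinations of independent noise vectors. Karandikar, Rao and Vidyasagar [10] prove almost sure convergence under conditions that cover pairwise independent noise. We know of no earlier sharp finite-time bounds for these three algorithms under our models.

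The closest precedent for $\log^2k$ is the Rademacher–Menshov theorem on orthogonal series [11], whose dyadic argument we adapt. Narayanan [12] shows that its logarithm is necessary for pairwise independent walks on the line, while 4-wise independence removes it. For AxPGD, no fixed order of independence removes it.

We also use the following known tools:

- the contraction principle for Dirichlet forms [18];
- Schur's completion of a Bessel sequence to an orthonormal one [11];
- convex interpolation [13] and polynomial sample spaces [14];
- comparison of the last iterate with earlier iterates [15];
- the standard energies of FISTA [16] and ADMM [17].

## 3. MAIN RESULTS

### 3.1. Setup and algorithms

We rescale the objective so that the stepsize, or the ADMM penalty, equals $1$. Initial points are deterministic, and $C$ denotes an absolute constant.

For (1.1), put $y^0=x^0$ and iterate

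$$p^t=\operatorname{prox}_h\big(y^{t-1}-\nabla g(y^{t-1})-\epsilon_g^t\big),\quad x^t=p^t+r^t,\quad y^t=x^t+\beta_t(x^t-x^{t-1}).\tag{3.1}$$

Let $\epsilon_h^t$ be the suboptimality of $x^t$ in the proximal subproblem. AxPGD has $\beta_t=0$. AxAPGD has $\beta_t=(\alpha_t-1)/\alpha_{t+1}$, where $\alpha_t$ is nondecreasing and

$$\alpha_1=1,\qquad \alpha_t\ge t/2,\qquad \alpha_{t+1}^2-\alpha_{t+1}\le\alpha_t^2.$$

These conditions imply $\alpha_{t+1}\le\alpha_t+1$. Hence $\alpha_t\le t$, $\beta_t\in[0,1]$ and $1-\beta_t\le4/(t+1)$.

For (1.2), approximate ADMM is

$$\begin{aligned}
\bar x^t&=\arg\min_x\ g(x)+\tfrac12\|Ax+Bz^{t-1}-c+v^{t-1}\|^2,& x^t&=\bar x^t+r_x^t,\\
\bar z^t&=\arg\min_z\ h(z)+\tfrac12\|Ax^t+Bz-c+v^{t-1}\|^2,& z^t&=\bar z^t+r_z^t,\\
v^t&=v^{t-1}+Ax^t+Bz^t-c.
\end{aligned}\tag{3.2}$$

### 3.2. Problem assumptions and error models

**Assumption 1 (Problem).** The functions $g,h$ are closed, proper and convex.

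- In (1.1), $L\le1$ and there is a minimizer $x^\star$. We write $R=\|x^0-x^\star\|$ and $\operatorname{gap}(x)=f(x)-f(x^\star)$.
- In (1.2), $A$ and $B$ have full column rank and there is a saddle point $(x^\star,z^\star,v^\star)$. We write $R^2=\|B(z^0-z^\star)\|^2+\|v^0-v^\star\|^2$ and
$$\operatorname{gap}(x,z)=g(x)+h(z)-g(x^\star)-h(z^\star)+\langle v^\star,Ax+Bz-c\rangle.$$

In the proofs we translate the variables and absorb linear terms into $g$ and $h$. Thus $x^\star,z^\star,v^\star,c$ vanish, $g,h\ge0$ and $g(0)=h(0)=0$.

**Assumption 2 (Error level).** We have $\mathbb E\|\epsilon_g^t\|^2\le\nu^2$, and the expected suboptimality in each subproblem is at most $\nu^2/2$.

The two *sources* are $(\epsilon_g^t)$ and $(r^t)$ in (3.1), and $(Ar_x^t)$ and $(Br_z^t)$ in (3.2). By strong convexity of the subproblems, each term of each source has mean square at most $\nu^2$.

**Model 1 (CMI).** Each source $(\xi^t)$ satisfies $\mathbb E[\xi^t\mid\xi^1,\dots,\xi^{t-1}]=0$. The two sources may be coupled arbitrarily.

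**Model 2 (Uncorrelated errors).** Each source satisfies $\mathbb E\langle\xi^i,\xi^j\rangle=0$ for $i\ne j$.

**Model 3 ($q$-wise independent errors, $q\ge2$).** One source vanishes. The terms of the other are symmetric and have norm at most $\nu$, and any $q$ of them are independent.

Models 1 and 3 each imply Model 2. The next two lemmas take the place of DMI.

**Lemma 3.1 (Two arbitrarily coupled sources).** *Let $X_0$ be deterministic and $X_i=T_i(X_{i-1})+\xi_i$, where the $T_i$ are deterministic nonexpansive maps between Euclidean spaces. Suppose that the odd-indexed and the even-indexed $\xi_i$ each form a square-integrable CMI sequence. Then*

$$\mathbb E\|X_m\|^2+\sum_{i=1}^m\mathbb E\big(\|X_{i-1}\|^2-\|T_iX_{i-1}\|^2\big)\le\|X_0\|^2+30\sum_{i=1}^m\mathbb E\|\xi_i\|^2 .$$

*Proof.* Inner products in this proof are those of $L^2$. Let $P_i$ and $P_i'$ be the conditional expectations given the odd and the even errors up to time $i$. Define

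$$M_i=\frac{P_i+P_i'}2,\qquad \varphi(x)=\frac8{4+x}-\frac1{2-x},\qquad N_i(X)=\langle X,\varphi(M_i)X\rangle .$$

The operator $M_i$ is self-adjoint, has spectrum in $[0,1]$, preserves positivity and fixes constants.

*Applying a map.* The coefficient of $x^j$ in $\varphi$ is $2(-1/4)^j-2^{-j-1}$, which is nonpositive for $j\ge1$. Since $\varphi(1)=3/5$,

$$\varphi(x)=\tfrac35+\sum_{j\ge1}c_j(1-x^j),\qquad c_j\ge0 .$$

If $X$ takes the values $x_a$ on a finite partition $(\Omega_a)$, then

$$\langle X,(I-M_i^j)X\rangle=\tfrac12\sum_{a,b}\langle \mathbf 1_{\Omega_a},M_i^j\mathbf 1_{\Omega_b}\rangle\,\|x_a-x_b\|^2 .$$

The weights are nonnegative, so a nonexpansive map $T$ cannot increase this sum. By density, every $X\in L^2$ satisfies

$$N_i(TX)\le N_i(X)-\tfrac35\,\mathbb E\big(\|X\|^2-\|TX\|^2\big).\tag{3.3}$$

*Adding an error.* We have $M_i=M_{i-1}+D/2$ for an orthogonal projection $D$, and CMI gives $D\xi_i=\xi_i$. Moreover,

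$$\frac1{\varphi(x)}=\frac x9+\frac{10}{27}+\frac{32}{27(4-3x)} .$$

Inversion reverses the order of positive operators, so $\Psi_i=\varphi(M_i)^{-1}$ satisfies $\Psi_i\succeq\Psi_{i-1}+D/18$. Therefore

$$\begin{aligned}N_i(X+\xi_i)&=\sup_Z\ \big\{2\langle X+\xi_i,Z\rangle-\langle Z,\Psi_iZ\rangle\big\}\\
&\le N_{i-1}(X)+\sup_Z\big\{2\langle\xi_i,DZ\rangle-\tfrac1{18}\langle DZ,DZ\rangle\big\}\\&=N_{i-1}(X)+18\,\mathbb E\|\xi_i\|^2 .\end{aligned}$$

Combine this with (3.3) and sum over $i$. The result follows from $N_0(X_0)=\frac35\|X_0\|^2$ and $N_m(X)\ge\frac35\mathbb E\|X\|^2$. ∎

**Lemma 3.2 (Summation by parts).** *Let $\xi^1,\dots,\xi^k$ be uncorrelated as in Model 2, with $\mathbb E\|\xi^t\|^2\le\nu^2$. Let $u_0,\dots,u_k$ be any random vectors such that $\max_t\mathbb E\|u_t\|^2$ and $\sum_t\mathbb E\|u_t-u_{t-1}\|^2$ are at most $U^2$. Then, for $m\le k$,*

$$\Big|\sum_{t=1}^m\mathbb E\langle\xi^t,u_t\rangle\Big|\le5\nu k^{3/4}U .$$

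*Proof.* Split $(0,m]$ into at most $2\sqrt k$ blocks $(a,b]$ of length at most $2\sqrt k$. On each block,

$$\sum_{t=a+1}^b\langle\xi^t,u_t\rangle=\Big\langle\sum_{j=a+1}^b\xi^j,u_a\Big\rangle+\sum_{t=a+1}^b\Big\langle\sum_{j=t}^b\xi^j,\,u_t-u_{t-1}\Big\rangle .$$

Each sum of errors has $L^2$ norm at most $\sqrt2\,\nu k^{1/4}$. Cauchy–Schwarz bounds the total by $\sqrt2\,\nu k^{1/4}(2\sqrt k+\sqrt k)U$. ∎

We also need the usual one-step inequality for (3.1). Put $e^t=r^t-\epsilon_g^t$. For every $z$,

$$2f(x^t)-2f(z)+(1-L)\|x^t-y^{t-1}\|^2\le2\epsilon_h^t+2\langle e^t,x^t-z\rangle+\|y^{t-1}-z\|^2-\|x^t-z\|^2.\tag{3.4}$$

To see this, write $y=y^{t-1}$ and $m(x)=h(x)+\langle\nabla g(y)+\epsilon_g^t,x-y\rangle+\frac12\|x-y\|^2$. Strong convexity gives $m(x^t)\le m(z)-\frac12\|z-p^t\|^2+\epsilon_h^t$. Now use smoothness of $g$ at $x^t$, convexity at $z$, and $\|z-p^t\|^2\ge\|z-x^t\|^2+2\langle r^t,z-x^t\rangle$.

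### 3.3. Convergence bounds for AxPGD

**Theorem 3.3 (AxPGD without DMI).** *Let Assumptions 1 and 2 hold. Under Model 1,*

$$\frac1k\sum_{t=1}^k\mathbb E\operatorname{gap}(x^t)\le\frac{R^2}{2k}+31\nu^2 .$$

*Under Model 2, with $J=7+\log_2k$,*

$$\frac1k\sum_{t=1}^k\mathbb E\operatorname{gap}(x^t)\le\Big(\frac R{\sqrt k}+J\nu\Big)^2,\qquad \mathbb E\operatorname{gap}(x^k)\le\Big(\frac R{\sqrt k}+J\nu\Big)^2+2J^3\nu^2 .$$

*Proof.* *Model 1.* Apply Lemma 3.1 to the alternating maps $I-\nabla g$ and $\operatorname{prox}_h$, ending with one extra exact gradient step. Since $\langle\nabla g(x),x\rangle\ge g(x)+\frac12\|\nabla g(x)\|^2$,

$$\|x\|^2-\|x-\nabla g(x)\|^2\ge2g(x).$$

If $w$ is the input of the proximal step at time $t$, then

$$\|w\|^2-\|p^t\|^2\ge2h(p^t)+\|p^t-w\|^2\ge2h(x^t)-2\epsilon_h^t.$$

Hence $2\sum_t\mathbb Ef(x^t)\le R^2+61k\nu^2$.

*Model 2.* Let $0\le a<k$ and $m=k-a$. Let $z\in L^2$ satisfy $\mathbb Ef(z)\le\mathbb Ef(x^t)$ for $a<t\le k$, and put $R_a^2=\mathbb E\|x^a-z\|^2$. We claim that

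$$\sum_{t=a+1}^k\mathbb E\big(f(x^t)-f(z)\big)\le\big(R_a+J\nu\sqrt m\big)^2.\tag{3.5}$$

Shift time so that $a=0$. Set $\hat x_t=z$ for $t\le0$ and $\hat x_t=x^{\min(t,m)}$ for $t\ge1$. Set $e^t=0$ outside $[1,m]$, and define

$$D_\ell=\sum_{i\in\mathbb Z}\mathbb E\|\hat x_{i+\ell}-\hat x_i\|^2,\quad W_\ell=\sum_{i\in\mathbb Z}\sum_{t=i+1}^{i+\ell}\mathbb E\langle e^t,\hat x_t-\hat x_i\rangle,\quad Y_\ell=R_a^2+m\nu^2+\frac{2W_\ell}\ell .$$

Apply (3.4) with comparison point $\hat x_i$. Sum over $t\in(i,i+\ell]\cap[1,m]$, and then over $-\ell<i<m$. With $\delta_t=\mathbb E(f(x^t)-f(z))\ge0$, this gives

$$D_\ell+2\sum_{t=1}^m(\ell-m+t)_+\,\delta_t\le\ell\,Y_\ell.\tag{3.6}$$

A sum of $j$ of the $e^t$ has mean square at most $4\nu^2j$. Splitting intervals in half therefore gives

$$W_{2\ell}=2W_\ell+\sum_i\mathbb E\Big\langle\sum_{t=i+\ell+1}^{i+2\ell}e^t,\ \hat x_{i+\ell}-\hat x_i\Big\rangle\le2W_\ell+2\nu\sqrt{\ell mD_\ell}.$$

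By (3.6), $Y_{2\ell}\le Y_\ell+2\nu\sqrt{mY_\ell}$, so $\sqrt{Y_{2\ell}}\le\sqrt{Y_\ell}+\nu\sqrt m$. Similarly, $W_1\le2\nu\sqrt{mY_1}$ yields $\sqrt{Y_1}\le R_a+5\nu\sqrt m$. Take a power of two $\ell\in[2m,4m)$. Then (3.6) gives $\sum_t\delta_t\le Y_\ell$, which proves (3.5).

The choice $a=0$, $z=x^\star$ gives the average bound.

For the last iterate, let $b_j$ be the least expected gap among the last $\min(2^j,k)$ iterates. If $b_{j+1}<b_j$, then $b_{j+1}$ is attained at an index $a$ with $2^j\le k-a<2^{j+1}$. Taking $z=x^a$ in (3.5) gives $b_j-b_{j+1}\le2J^2\nu^2$. Sum over $j<\lceil\log_2k\rceil$, and bound the least gap by the average. ∎

### 3.4. Convergence bounds for AxAPGD

**Theorem 3.4 (AxAPGD without DMI).** *Under Assumptions 1 and 2 with $L<1$, and under Model 1 or 2,*

$$\mathbb E\operatorname{gap}(x^k)\le\frac{4R^2}{k^2}+\frac{804}{1-L}\,\nu^2k^{3/2}.$$

*Proof.* Put $u_0=x^0$ and $u_t=\alpha_tx^t-(\alpha_t-1)x^{t-1}$. Take $z=(1-1/\alpha_t)x^{t-1}$ in (3.4). Then $\alpha_t(x^t-z)=u_t$ and $\alpha_t(y^{t-1}-z)=u_{t-1}$. Also $\alpha_t^2f(z)\le\alpha_{t-1}^2f(x^{t-1})$ for $t\ge2$, while $f(z)=0$ for $t=1$. Multiply by $\alpha_t^2$ and sum up to $m\le k$:

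$$\mathbb E\Big[2\alpha_m^2f(x^m)+\|u_m\|^2+(1-L)\sum_{t\le m}\|u_t-u_{t-1}\|^2\Big]\le R^2+k^3\nu^2+2\sum_{t\le m}\alpha_t\mathbb E\langle e^t,u_t\rangle .$$

Let $U$ be the least constant allowed in Lemma 3.2. Applying that lemma to $\alpha_tr^t$ and $\alpha_t\epsilon_g^t$ bounds the right side by

$$Y=R^2+k^3\nu^2+20\nu k^{7/4}U.$$

Thus $U^2\le Y/(1-L)$, and Young's inequality gives $Y\le2R^2+402\nu^2k^{7/2}/(1-L)$. Finally, $\mathbb Ef(x^k)\le2Y/k^2$. ∎

If every error has zero mean given all earlier errors of *both* sources, then $\mathbb E\langle e^t,u_t\rangle\le C\alpha_t\nu^2$. The same display then gives the familiar error term $Ck\nu^2$.

### 3.5. Convergence bounds for ADMM

**Theorem 3.5 (ADMM without DMI).** *Let Assumptions 1 and 2 hold. Under Model 1,*

$$\frac1k\sum_{t=1}^k\mathbb E\Big[\operatorname{gap}(\bar x^t,\bar z^t)+\tfrac12\|A\bar x^t+Bz^{t-1}-c\|^2\Big]\le\frac{R^2}{2k}+45\nu^2 .$$

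*Under Model 2, both this average and $\frac1k\sum_t\mathbb E\operatorname{gap}(x^t,z^t)$ are at most $C(R^2/k+\nu^2\sqrt k)$.*

*Proof.* Write $\rho^t=Ar_x^t$, $\sigma^t=Br_z^t$, $b^t=Bz^t$, $X^t=(b^t,v^t)$ and $w^t=v^t-b^t$. Let $\bar a=A\bar x$ and $\bar b=B\bar z$, viewed as functions of the subproblem data. With

$$T_1(b,v)=v+\bar a,\qquad T_2(w)=(\bar b,w+\bar b),$$

the iteration reads $w^t=T_1X^{t-1}+\rho^t$ and $X^t=T_2w^t+(\sigma^t,\sigma^t)$.

Optimality gives $-A^\top(\bar a+b+v)\in\partial g(\bar x)$ and $-B^\top(w+\bar b)\in\partial h(\bar z)$. Hence

$$\begin{aligned}\|X\|^2-\|T_1X\|^2&=\|\bar a+b\|^2-2\langle\bar a,\bar a+b+v\rangle\ge\|\bar a+b\|^2+2g(\bar x),\\
\|w\|^2-\|T_2w\|^2&=-2\langle\bar b,w+\bar b\rangle\ge2h(\bar z).\end{aligned}\tag{3.7}$$

The same identities for differences, with monotonicity of the subdifferentials, show that $T_1$ and $T_2$ are nonexpansive. Lemma 3.1 proves the first claim.

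Under Model 2, let $Y$ be the maximum over $0\le m\le k$ of

$$\mathbb E\|X^m\|^2+\sum_{t\le m}\mathbb E\big[2\operatorname{gap}(\bar x^t,\bar z^t)+\|\bar a^t+b^{t-1}\|^2\big].$$

By (3.7), this expression is at most $R^2+2\sum_{t\le m}\mathbb E[\langle\rho^t,w^t\rangle+\langle\sigma^t,b^t+v^t\rangle]$.

We have $w^t-w^{t-1}=\bar a^t+b^{t-1}+\rho^t$, and $T_2$ is nonexpansive. This bounds the increments of $X^t$ for $t\ge2$, and the first increment has mean square at most $4Y$. So Lemma 3.2 applies with $U^2=C(Y+k\nu^2)$. It gives $Y\le R^2+C\nu k^{3/4}U$, whence $Y\le2R^2+C\nu^2k^{3/2}$.

For the computed points, comparing subproblem values gives

$$\mathbb E\operatorname{gap}(x^t,z^t)\le\mathbb E\big[\operatorname{gap}(\bar x^t,\bar z^t)-\langle\rho^t,w^t+b^{t-1}\rangle-\langle\sigma^t,v^t\rangle\big]+2\nu^2 .$$

Sum over $t$ and apply Lemma 3.2 once more. ∎

The constant error terms under Model 1 are necessary even for independent errors $\pm\nu$. For AxPGD, take $g(x)=x^2/2$ and $h=0$. For ADMM, take $g=0$, $h(z)=z^2/2$, the constraint $x=z$, and errors in $x$.

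## 4. WORST-CASE EXAMPLES

Fix $q\ge2$. Throughout this section, $k$ is sufficiently large in terms of $q$, and $c_q>0$ depends only on $q$. We construct examples with $\nu=\sqrt2$. Rescaling space by a factor and function values by its square gives every $\nu>0$.

### 4.1. From one trajectory to $q$-wise independent errors

We use the interpolation theorem [13, Theorem 1 and Corollary 1]. Let $\vartheta\in\{0,1\}$, and suppose that finitely many triples $(x_i,G_i,f_i)$ satisfy

$$f_j-f_i-\langle G_i,x_j-x_i\rangle\ge\vartheta\|G_i-G_j\|^2\quad\text{for all }i,j.\tag{4.1}$$

Then some finite convex function has value $f_i$ and subgradient $G_i$ at each $x_i$. If $\vartheta=1$, its gradient can be taken $\frac12$-Lipschitz.

**Templates.** Put $Q=2q$ and $K=k-Q$. Iteration $Q+t$ will be called *time* $t$. Let $H$ be a Euclidean space containing orthonormal vectors $e_1,\dots,e_K$, and define the overlap

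$$\mathcal O(G,x)=\max_{|I|<Q}\ \sum_{j\in I}|\langle G,e_j\rangle\langle x,e_j\rangle| .$$

A *template* with tolerance $\tau\ge1$ is a family $(x_t,G_t,f_t)_{t\le K}$, zero for $t<0$, such that for all $t,t'$

$$\begin{aligned}
f_{t'}-f_t-\langle G_t,x_{t'}-x_t\rangle&\ge\vartheta\|G_t-G_{t'}\|^2-\tau,&&\text{(T1)}\\
f_{t'}-f_t+\langle G_t,x_t\rangle&\ge\mathcal O(G_t,x_{t'})+\vartheta(\|G_t\|+\|G_{t'}\|)^2-\tau.&&\text{(T2)}
\end{aligned}$$

**Random copies.** Take a field $\mathbb F$ of characteristic two with $2k\le|\mathbb F|<4k$. Choose $2k$ distinct elements $\iota_j,\iota_j'$ for $-Q<j\le K$, and a balanced map $\chi:\mathbb F\to\{\pm1\}$. Let $\mathcal N$ have the orthonormal basis $(u_{j,\iota})_{-Q<j\le K,\ \iota\in\mathbb F}$. For a uniformly random polynomial $\omega$ of degree less than $Q$, put

$$e_j^\omega=\chi(\omega(\iota_j'))\,u_{j,\omega(\iota_j)} .$$

These vectors are symmetric and $q$-wise independent. Each coordinate is nonzero with probability at most $1/(2k)$, so the errors consist of rare spikes.

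Let $H_0$ be the orthogonal complement of $e_1,\dots,e_K$ in $H$. Define an isometry $U_\omega:H\to\mathcal N\oplus\bigoplus_{\omega'}H_0$ by sending $e_j$ to $e_j^\omega$ and $H_0$ to the copy indexed by $\omega$. Distinct polynomials agree at fewer than $Q$ points, so

$$|\langle U_\omega G,U_{\omega'}x\rangle|\le\mathcal O(G,x)\qquad(\omega\ne\omega').\tag{4.2}$$

**A marker.** In another copy of $\mathcal N$, run the algorithm from zero on $\frac a2\|\cdot\|^2$ with additive errors $e_t^\omega$. For ADMM this quadratic is $h$, with $g=0$, constraint $x=z$ and errors in $x$. The gradient is evaluated at points

$$b_t^\omega=\sum_{-Q<j\le t}c_{t,j}e_j^\omega.$$

For all three algorithms, $c_{t,j}\ge1$ when $a=0$. For $t-j<Q$, the coefficient depends continuously on $a$ and on at most $Q$ momenta in $[0,1]$. We can therefore fix $a=a(q)\in(0,\frac14]$ such that $c_{t,j}\ge\frac12$ whenever $0\le t-j<Q$.

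**Lemma 4.1 (Gluing).** *Given a template, put $\eta^2=a/(16\tau)$. There is a convex function $\Phi\ge0$ with $\Phi(0)=0$ which, at every point $(b_t^\omega,\eta U_\omega x_t)$, has*

$$\text{value}\quad\tfrac a2\|b_t^\omega\|^2+\eta^2f_t\qquad\text{and subgradient}\quad(ab_t^\omega,\eta U_\omega G_t).$$

*If $\vartheta=1$, then $\nabla\Phi$ is $\frac12$-Lipschitz.*

*Proof.* We check (4.1) for $(t,\omega)\ne(t',\omega')$. The marker contributes a surplus of

$$(a/2-\vartheta a^2)\|b_t^\omega-b_{t'}^{\omega'}\|^2\ge\tfrac a4\|b_t^\omega-b_{t'}^{\omega'}\|^2.$$

If $t,t'<0$, the template contributes nothing. Otherwise it contributes a deficit of at most $\eta^2\tau=a/16$, by (T1), (T2) and (4.2). It then suffices to show that the markers are at distance at least $\frac12$.

If $t\ne t'$, use the coordinate of the later error. If $t=t'\ge0$, use an index $j\in(t-Q,t]$ with $\omega(\iota_j)\ne\omega'(\iota_j)$.

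The data at time $-Q$ make the origin a minimizer with value zero. ∎

Whenever we apply the lemma, the algorithm starts at zero, and its additive error at time $t$ is

$$\big(e_t^\omega,\ \eta\,\mathbf 1_{\{t\ge1\}}e_t^\omega\big).\tag{4.3}$$

These errors satisfy Model 3. In (3.1) with $h=0$, they may be assigned to either source. If the template obeys the algorithm's recursion with errors $e_t$, induction shows that the run follows the points of Lemma 4.1.

### 4.2. Examples for AxPGD

**Theorem 4.2 (Both logarithmic orders are attained).** *There is a problem (1.1) with $h=0$ and $L\le1$, and there are errors satisfying Assumption 2 and Model 3, such that AxPGD started at a minimizer surely has*

$$\operatorname{gap}\Big(\frac1k\sum_{t=1}^kx^t\Big)\ge c_q\nu^2\log^2k .$$

*Another such example has $\operatorname{gap}(x^k)\ge c_q\nu^2\log^3k$.*

*Proof.* **Step 1: a moving peak.** Let $H$ have the orthonormal basis $(e_j)_{-K\le j\le2K+1}$. Put

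$$\mu=\frac1K,\quad \psi(u)=\log^2\big(1+\min(|u|,K)\big),\quad\Lambda=\psi(K),\quad\Pi_t=\sum_j\big(\Lambda-\psi(j-t)\big)e_j .$$

For $|u|\le K$, the number $\Lambda-\psi(u)$ lies between $\sqrt\Lambda\log\frac{1+K}{1+|u|}$ and twice that. Hence $V=\mu\|\Pi_t\|^2$ is at most $C\Lambda$, and the entries of $\Pi_t$ sum to at least $K\sqrt\Lambda/C$.

For $u\ge1$, let $\gamma_u=\psi(u)-\psi(u-1)$. Then $0\le\gamma_u\le2\log(1+u)/u$, and

$$\Delta_t:=\Pi_{t+1}-\Pi_t=\sum_{u=1}^K\gamma_u(e_{t+u}-e_{t+1-u})$$

has norm at most $C$. We claim that

$$|\langle\Delta_t,\Pi_{t'}\rangle|\le C\big(1+\psi(t-t')\big),\qquad V-\mu\langle\Pi_t,\Pi_{t'}\rangle\le C\big(1+\psi(t-t')\big).\tag{4.4}$$

With $m=\max(t-t'+1,t'-t)$,

$$|\langle\Delta_t,\Pi_{t'}\rangle|=\sum_u\gamma_u\big(\psi(m+u-1)-\psi(m-u)\big)=\sum_{|u-w|<m<u+w}\gamma_u\gamma_w .$$

By symmetry it suffices to treat $u\le w\le K$. Then $w>m/2$ and $|m-w|<u\le w$. Put $\ell=\log(1+\min(2m,K))$.

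- If $w\le2m$, then $\gamma_w\le4\ell/m$, and the $\gamma_u$ sum to at most $2\ell\log\frac{1+2m}{1+|m-w|}$. These terms total at most $C\ell^2$.
- Terms with $w>2m$ occur only if $2m<K$. They total at most $8m\sum_{w>2m}\log^2(1+w)/w^2\le C\ell^2$.

Since $\ell^2\le C(1+\psi(t-t'))$, the first bound in (4.4) follows. For $|t-t'|\le K$, the second follows by summing the first. For $|t-t'|>K$, it follows from $V\le C\Lambda$.

**Step 2: the template.** Let $\kappa=\kappa(q)>0$ be small. Put $\lambda_t=1-(1-\mu)^t$ and $d_t=\sum_{j=1}^t2^{j-t}e_j$, and define

$$x_t=d_t+\kappa\lambda_t\Pi_t,\qquad G_t=(\tfrac12-\mu)d_t-\kappa\lambda_{t+1}\Delta_t-\kappa\mu\Pi_t,\qquad f_t=\kappa\lambda_t(\Lambda-\kappa V).$$

Then $x_0=0$, $f_t\ge0$, $\|d_t\|+\|G_t\|\le C$ and

$$x_{t+1}=x_t-(G_t+\mu x_t)+e_{t+1}.\tag{4.5}$$

Because $\psi$ is Lipschitz,

$$\langle(\tfrac12-\mu)d_t,\Pi_{t'}\rangle=(1-2\mu)(1-2^{-t})\big(\Lambda-\psi(t-t')\big)+O(1).$$

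For small $\kappa$, (4.4) therefore gives $\langle G_t,\Pi_{t'}\rangle\le\Lambda-\kappa V+C$. For $t'=t$, we also use $\lambda_t\Lambda(2\mu+2^{-t})\le C$, which holds because $\lambda_t\le\min(1,\mu t)$. We obtain

$$\langle G_t,x_{t'}\rangle\le f_{t'}+C,\qquad\langle G_t,x_t\rangle\ge f_t-C.$$

Any $Q-1$ entries of $G_t$ have absolute sum at most $1-2^{1-Q}+3\kappa Q$. For small $\kappa$, this is at most $1-\kappa V/\Lambda$. The entries of $x_{t'}$ are at most $1+\kappa\lambda_{t'}\Lambda$. Thus $\mathcal O(G_t,x_{t'})\le f_{t'}+1$.

These inequalities prove (T1) and (T2) with $\vartheta=1$ and $\tau=C$.

**Step 3: the average.** Take $g(b,x)=\Phi(b,x)+\frac\mu2\|x\|^2$. By (4.5), AxPGD follows the glued trajectory.

The vector $\frac1k\sum_tx_t$ has at most $3K+2$ entries, and they sum to at least $c_qK\sqrt\Lambda$. Its squared norm is therefore at least $c_qK\Lambda$. Since $\Phi\ge0$, the gap at the average is at least $c_q\Lambda$.

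**Step 4: the last iterate.** At the end of this run, the second block has squared norm at least $c_qK\Lambda$, while $g\le C\Lambda$. An exact gradient step decreases $g$ by at least half its squared length. So $m$ further exact steps move the point by at most $C\sqrt{m\Lambda}$. Hence there is $\delta=\delta(q)\in(0,1]$ such that the gap stays above $c_q\log^2k$ for $\delta k$ further exact steps.

Put $m_0=k$ and $m_{i+1}=\lfloor\delta m_i/2\rfloor$. For each $i$ with $m_i\ge\sqrt k$, take an independent copy of the example with horizon $m_i-m_{i+1}$, in its own coordinates. Apply its errors during iterations $(k-m_i,k-m_{i+1}]$, and let the objective be the sum of the copies.

The errors still satisfy Model 3. There are at least $c_q\log k$ copies, and each contributes at least $c_q\log^2k$ at iteration $k$. ∎

### 4.3. Examples for AxAPGD

The remaining examples drive about $\sqrt K$ slow oscillators at resonance. We first set up these oscillators.

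Let $m=\lfloor\kappa\sqrt K\rfloor$ and $\theta=4\pi m/K$. By choosing $\kappa=\kappa(q)$ small, we can make $\theta^2K\le1$ as small as required. Regard $E=\mathbb C^m$ as a real space, and put

$$Z=\operatorname{diag}\big(e^{2\pi\mathrm ij/K}\big)_{2m\le j<3m},\qquad S=2I-Z-Z^{-1},\qquad w_t=c_0K^{-1/2}Z^t\mathbf 1,$$

where $c_0>0$ is a small absolute constant. Then $0.9\theta^2I\preceq S\preceq2.25\theta^2I$ and $\|I-Z\|\le1.5\theta$. Also $\|w_t\|^2=c_1\theta$, with $c_1=c_0^2/(4\pi)$.

Call $(d_t)_{t=1}^K$ *tame* if it is a sum of at most six sequences $a_tDw_t$, with $a_t$ real, $D$ diagonal and $|a_t|\|D\|\le10$. For small $c_0$, Parseval's identity shows that the Gram matrix of a tame sequence is at most $I$. Moreover, $\|d_t\|\le\sqrt\theta$.

Given a tame sequence, choose vectors $\tilde d_t$ in another space $E'$ with Gram matrix $I-\operatorname{Gram}(d)$. Then

$$e_t=(d_t,\tilde d_t)\ \text{ are orthonormal},\qquad \operatorname{Gram}(\tilde d)\preceq I.\tag{4.6}$$

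The amplitude will be $\lambda_t=t^2/(1+\theta t)$ for $t\ge0$, and zero for $t<0$. Its first and second backward differences satisfy $0\le\lambda_t'\le\min(2t,1/\theta)$ and $|\lambda_t''|\le2$ for $t\ge0$. Also $0\le t-\theta\lambda_t\le1/\theta$.

**Theorem 4.3 (The order $k^{3/2}$ is attained, also under CMI).** *For each of Models 1 and 3, there is a problem (1.1) with $h=0$ and $L=\frac12$, and there are errors of norm at most $\nu$ satisfying that model, such that AxAPGD started at a minimizer surely has*

$$\operatorname{gap}(x^k)\ge c_q\nu^2k^{3/2}.$$

*For Model 1 the constant is absolute.*

*Proof.* **Step 1: the trajectory.** Write $\beta$ for the momentum at time $t$. Prescribe $\xi_t=\lambda_tw_t$ and $\upsilon_t=\xi_t+\beta(\xi_t-\xi_{t-1})$. These are the iterates and extrapolated points on $\frac12\langle x,Sx\rangle$ when the errors are

$$\begin{aligned}d_{t+1}&=\xi_{t+1}-(I-S)\upsilon_t\\&=\big(\lambda''_{t+1}Z+\lambda_t'(Z-Z^{-1})\big)w_t+\big((1-\beta)I+\beta S\big)\big(\lambda_t'I+\lambda_{t-1}(I-Z^{-1})\big)w_t .\end{aligned}$$

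This sequence is tame, because $1-\beta\le4/(t+1)$ and $\|S\|\le3/K$. Complete it as in (4.6).

Extend $S$ to $H=E\oplus E'$ by a multiple of the identity, specified below. Let $y_t$ be the extrapolated points of the run with errors $e_t$, so that the $E$-component of $y_t$ is $\upsilon_t$. Put $G_t=Sy_t$ and $f_t=\frac12\langle y_t,Sy_t\rangle$. Since $\|\xi_t\|$ increases, $\|\upsilon_t\|\ge\|\xi_t\|$. For both extensions used below,

$$\|G_t\|^2\le5\theta^2f_t,\qquad f_t\ge c_1\theta t^2/9\quad\text{for }t\ge1/\theta.\tag{4.7}$$

**Step 2: Model 3.** Extend $S$ by zero. We show that $(y_t,G_t,f_t)$ is a template with $\vartheta=1$. Condition (T1) holds because $0\preceq S\preceq\frac12I$. The left side of (T2) equals $f_t+f_{t'}$.

The $E'$-component of $y_t$ combines $\tilde d_1,\dots,\tilde d_t$ with coefficients in $[0,2t]$. Thus $\|y_t\|^2\le3f_t/\theta^2+4t^3$. Also $|\langle G_t,e_j\rangle|\le\sqrt\theta\,\|G_t\|$. Therefore

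$$\mathcal O(G_t,y_{t'})\le\sqrt{5Q\theta^3f_t}\,\|y_{t'}\|\le\tfrac12f_t+9Q\theta f_{t'}+12Q\theta^3t'^3 .$$

By (4.7), $\theta^3t'^3\le1+9\theta^2Kf_{t'}/c_1$. For small $\theta^2K$, the overlap is thus at most $\frac12(f_t+f_{t'})+12Q$. Moreover, $(\|G_t\|+\|G_{t'}\|)^2\le10\theta^2(f_t+f_{t'})$. So (T2) holds with $\tau=12Q$, and we take $g=\Phi$.

**Step 3: Model 1.** Take $K=k$, with no time shift or marker, and extend $S$ by $\theta^2I$. Let $\omega=(s,s')$ consist of two independent uniform elements of $\{\pm1\}^k$.

The space has two halves, each consisting of copies of $H$ indexed by $\{\pm1\}^k$. Let $\Sigma_s$ be the isometry of $H$ that sends $e_j$ to $s_je_j$ and fixes $H_0$. Define $U_\omega y$ by placing

- $\Sigma_sy$ in copy $s'$ of the first half, and
- $\Sigma_{s'}y$ in copy $s$ of the second half.

Let $-\epsilon_g^t$ and $r^t$ be the two halves of $U_\omega e_t$. The past of $\epsilon_g$ is a function of $s'$ and $s_1,\dots,s_{t-1}$. Given these, $\epsilon_g^t$ is a fixed unit vector times the fair sign $s_t$. The same holds for $r$ with the roles exchanged, so Model 1 is satisfied.

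We check (4.1) with $\vartheta=1$ for the triples $(U_\omega y_t,U_\omega G_t,2f_t)$. For equal $\omega$, it follows from $0\preceq S\preceq\frac12I$. For distinct $\omega$, the copies differ in at least one half. The cross inner product is then at most

$$\|G_t\|\|y_{t'}\|\le\sqrt{10f_tf_{t'}}\le1.6(f_t+f_{t'}).$$

So the left side of (4.1) is at least $0.4(f_t+f_{t'})$, while the right side is at most $20\theta^2(f_t+f_{t'})$. Let $g$ be the interpolant. The data at $t=0$ make the origin a minimizer, and by induction the run follows $U_\omega y_t$.

**Step 4: the final iterate.** In both examples, $y=y^{k-1}$ satisfies $\|\nabla g(y)\|^2\le g(y)/2$, and (4.7) gives $g(y)\ge c_qk^{3/2}$. By convexity,

$$g(x^k)\ge g(y)-\|\nabla g(y)\|^2-\sqrt2\,\|\nabla g(y)\|\ge g(y)/4-1.\qquad∎$$

*Remark.* The hypothesis $\|x^t-x^\star\|\le R$ of [1] does not restore the order $k$. In the Model 1 example, Theorem 3.4 applied to the quadratic on $H$ gives $\|x^t\|^2\le Ck^{5/2}$. Append a scalar coordinate with objective $x^2/4$, started at a large multiple of $k^{5/4}$. The hypothesis then holds surely, while $R^2/k^2=O(\sqrt k)$.

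### 4.4. An example for ADMM

**Theorem 4.4 (The order $\sqrt k$ is attained).** *There is a problem (1.2) with constraint $x=z$, and there are errors in the $x$-update satisfying Assumption 2 and Model 3, such that ADMM started at a saddle point surely has*

$$\operatorname{gap}\Big(\frac1k\sum_{t=1}^kx^t,\ \frac1k\sum_{t=1}^kz^t\Big)\ge c_q\nu^2\sqrt k .$$

*The same holds with $\bar x^t,\bar z^t$ in place of $x^t,z^t$.*

*Proof.* **Step 1: the trajectory.** Let $\mu=1/K$ and $H=E\oplus E'\oplus E\oplus\mathbb R$. Let $g_0$ be $\mu/2$ times the square of the fourth component when the third component is zero, and $+\infty$ otherwise. We construct sequences, starting from zero, with

$$x_t=\operatorname{prox}_{g_0}(z_{t-1}-v_{t-1})+e_t,\qquad z_t+v_t=x_t+v_{t-1}.\tag{4.8}$$

They form an ADMM run as soon as $v_t\in\partial h(z_t)$.

Put $\Theta=Z^{-1}-(1+\mu)I$, whose singular values lie in $[\theta/2,2\theta]$. Define

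$$u_t=\theta\lambda_tw_t,\qquad p_t=u_t-\theta\lambda_t'\Theta^{-1}w_{t-1}.$$

Then $\Theta p_t=u_{t-1}-(1+\mu)u_t$, and the sequence

$$d_t:=(1+\mu)p_t-p_{t-1}-\Theta^*u_t=\theta\lambda_t(S+2\mu I)w_t+2\theta\lambda_t'w_{t-1}-\theta\lambda_t''\Theta^{-1}w_{t-2}$$

is tame. Complete it as in (4.6). Put $\tilde p_0=0$ and $\tilde p_t=(\tilde p_{t-1}+\tilde d_t)/(1+\theta)$, so that $\|\tilde p_t\|^2\le1/\theta$.

The fourth component supplies a drift that survives averaging. Let $\delta>0$ satisfy $\delta^2=c_1\theta\mu^2/8$. Set $\zeta_1=0$ and $(1+\mu)\zeta_{t+1}=\zeta_t+\delta(t+1)$. Then $\delta(t^2-1)/6\le\zeta_t\le\delta t^2$ for $t\le K$. For $t\ge1$, define

$$z_t=(p_t,\ \tilde p_t,\ \Theta p_t+\mu u_t,\ \zeta_t+\delta),\qquad v_t=(\mu p_t-\Theta^*u_t,\ \theta\tilde p_t,\ u_t,\ -\delta t).$$

Substitution verifies (4.8), and the fourth component of $x_t$ is $\zeta_t$.

**Step 2: the template.** The first three components of $v_t$ form the gradient at $z_t$ of

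$$h_0(z)=\frac\mu2\|z^{(1)}\|^2+\frac\theta2\|z^{(2)}\|^2+\frac1{2\mu}\|z^{(3)}-\Theta z^{(1)}\|^2 .$$

Put $f_t=h_0(z_t)+\sum_{i=1}^tv_i^{(4)}\big(z_i^{(4)}-z_{i-1}^{(4)}\big)$. We show that $(z_t,v_t,f_t)$ is a template with $\vartheta=0$.

Let $D(t,t')$ be the left side of (T1). The quadratic contributes

$$h_0(z_t-z_{t'})\ge\tfrac\mu2\big(\|p_t-p_{t'}\|^2+\|u_t-u_{t'}\|^2\big).$$

The increments of $z_t^{(4)}$ have size at most $\delta K$, and $\|u_t-u_{t'}\|\ge\sqrt{c_1\theta}\,(|t-t'|-1/\theta)$. So the contribution of the fourth component has absolute value at most

$$\delta^2K(t-t')^2\le\tfrac\mu4\|u_t-u_{t'}\|^2+1 .$$

Hence $D(t,t')\ge\frac\mu4(\|p_t-p_{t'}\|^2+\|u_t-u_{t'}\|^2)-1$, which gives (T1).

Put $n_t^2=\|p_t\|^2+\|u_t\|^2$. The left side of (T2) is

$$D(0,t')+D(t,0)\ge\tfrac\mu4(n_t^2+n_{t'}^2)-2 .$$

On the other hand, $|\langle v_t,e_j\rangle|\le\sqrt\theta\,(3\theta n_t+1)$ and $|\langle z_{t'},e_j\rangle|\le(\theta n_{t'}+1)/\sqrt\theta$. Therefore

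$$\mathcal O(v_t,z_{t'})\le3Q\theta^2(n_t^2+n_{t'}^2)+6Q.$$

So (T2) holds with $\tau=6Q+2$ once $\theta^2K\le1/(12Q)$.

**Step 3: the gap.** Take $h=\Phi$. The function $g_0$ depends only on the $H_0$-component, so we may let $g$ be the sum of its copies on $\bigoplus_\omega H_0$. Then $\operatorname{prox}_g$ fixes the marker and acts as the linear map $\operatorname{prox}_{g_0}$ on each $U_\omega H$. Thus ADMM follows the glued trajectory.

The function $g$ is constant along the errors (4.3), so each suboptimality equals $\frac12\|r_x^t\|^2\le1$. The origin is a saddle point, because it minimizes both $g$ and $h$. Since $h\ge0$, the gap at either average is at least

$$\frac{\eta^2\mu}2\Big(\frac1k\sum_{t=1}^K\zeta_t\Big)^2\ge c_q\,\mu\delta^2K^4\ge c_q\sqrt k.\qquad∎$$

By convexity, the lower bounds at averaged points in Theorems 4.2 and 4.4 also hold for the average of the gaps. This completes the table in Section 1.3.

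## 5. CONCLUSIONS

The two dependence hypotheses of [1] play different roles. In expectation, CMI alone prevents error accumulation in averaged AxPGD, and in averaged ADMM measured at the exact subproblem solutions. For AxAPGD with stepsize below $1/L$, dropping DMI costs a factor of order $\sqrt k$. Replacing CMI by any fixed order of independence gives the same worst-case orders as mere uncorrelatedness.

Under CMI alone, we have not determined the order for the last iterate of AxPGD or for the ADMM gap at the computed points. We also leave open exponential tail bounds under CMI, AxAPGD at stepsize exactly $1/L$, and the worst case in fixed dimension. Our examples have dimension polynomial in $k$ under Model 3 and exponential in $k$ under Model 1.

## REFERENCES

[1] A. Hamadouche, A. M. Wallace, J. F. C. Mota, *Improved convergence bounds for operator splitting algorithms with rare extreme errors*, arXiv:2306.16964.

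[2] A. Hamadouche, Y. Wu, A. M. Wallace, J. F. C. Mota, *Sharper bounds for proximal gradient algorithms with errors*, arXiv:2203.02204.

[3] M. Schmidt, N. Le Roux, F. Bach, *Convergence rates of inexact proximal-gradient methods for convex optimization*, NeurIPS, 2011.

[4] Y. F. Atchadé, G. Fort, E. Moulines, *On perturbed proximal gradient algorithms*, J. Mach. Learn. Res. 18 (2017).

[5] Y. Liu, S. Davanloo Tajbakhsh, *Nonasymptotic analysis of accelerated methods with inexact oracle under absolute error bound*, arXiv:2408.00720.

[6] K. Liu, J. Hu, *Sharp last-iterate objective bounds for Douglas–Rachford splitting*, arXiv:2612.01305.

[7] L. Condat, P. Richtárik, *Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent*, arXiv:2611.32428.

[8] R. Tamizholi, S. Chandak, R. Singh, *Optimal last-iterate bounds for nonexpansive stochastic approximation*, arXiv:2611.13846.

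[9] A. Koloskova, R. McKenna, Z. Charles, K. Rush, B. McMahan, *Gradient descent with linearly correlated noise: theory and applications to differential privacy*, NeurIPS, 2023.

[10] R. L. Karandikar, B. V. Rao, M. Vidyasagar, *Revisiting stochastic approximation and stochastic gradient descent*, arXiv:2505.11343.

[11] B. S. Kashin, A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, 1989.

[12] S. Narayanan, *Pairwise independent random walks can be slightly unbounded*, arXiv:1807.04910.

[13] A. B. Taylor, J. M. Hendrickx, F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program. 161 (2017); arXiv:1502.05666.

[14] A. Joffe, *On a set of almost deterministic k-independent random variables*, Ann. Probab. 2 (1974).

[15] O. Shamir, T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, ICML, 2013.

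[16] A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. 2 (2009).

[17] J. Eckstein, D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program. 55 (1992).

[18] A. Beurling, J. Deny, *Dirichlet spaces*, Proc. Natl. Acad. Sci. USA 45 (1959).
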